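\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theo]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\risk}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title[Source conditions without a fixed design]{Source Conditions Without A Fixed Design: Targets And Optimal Rates In Statistical Inverse Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
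In statistical inverse learning, the regularity of the target is measured by a source condition that depends on the distribution of the design. We ask which functions satisfy such a condition for at least one design, and how fast they can be reconstructed by a statistician who places the observation points herself. For source exponents $r\le 1/2$ these functions form a ball of an interpolation-type space. For operators of Sobolev type it is, up to the fine index, a Besov space with integrability $2/(2r+1)$. For such operators, choosing the points, even sequentially, is polynomially worse than receiving them: in the minimax rate, the eigenvalue exponent $b$ is replaced by $b-1$. We obtain the minimax rate, without logarithmic factors and with its dependence on the noise variance and the radius, for every number of additional unlabeled points from the design. Recovering the classical rate takes as many of them as the effective dimension. For numerical differentiation without unlabeled points we find the exponent for all $r$; it stops improving at $r=2/3$.
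\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting}
Let $A$ be a known linear operator from a Hilbert space $\h$ to a space of functions on a set $\X$. We want to recover $f\in\h$ from
\begin{equation}\label{eq:model}
Y_i=(Af)(X_i)+\sigma\xi_i\,,\qquad i=1,\dots,n\,,
\end{equation}
where the $\xi_i$ are independent standard Gaussian variables. Blanchard and M\"ucke \cite{BM} study this problem for points $X_i$ drawn i.i.d.\ from an unknown distribution $\nu$, the \emph{design}. Let $B_\nu$ be the operator on $\h$ with quadratic form $\int (Af)^2d\nu$. They assume that its eigenvalues decay like $j^{-b}$, and that $f$ lies in the source set
\[
\Omega_\nu(r,R):=\{B_\nu^rh:\norm h\le R\}\,.
\]
They show that the minimax rate in the norm of $\h$ is
\begin{equation}\label{eq:BM}
R\,\eps_n^{\frac{r}{2r+1+1/b}}\,,\qquad \eps_n:=\frac{\sigma^2}{R^2n}\,,
\end{equation}
and that spectral regularization attains it.

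Neither the target nor the loss in this result refers to $\nu$. Moreover, for differentiation and for operators of Sobolev type, the upper bound on the eigenvalues holds for all designs at once. The rate \eqref{eq:BM} then applies to each element of
\[
\Omega(r,R):=\bigcup_\nu\Omega_\nu(r,R)\,,
\]
provided that it is sampled from a suitable design. This paper is about the following question.
\begin{quote}
\emph{Which functions belong to $\Omega(r,R)$, and can a statistician who chooses the points $X_i$ herself reconstruct them at the rate \eqref{eq:BM}?}
\end{quote}
Having no control over the design is usually regarded as a handicap, so one might expect a positive answer to the second part.

\subsection{Overview of the results}
Put $p=2/(2r+1)$, and let $\V\subset\h$ be the space of signed mixtures of the evaluation functionals. For every $A$ and $r<1/2$, the set $\Omega(r,R)$ is convex, and its span lies between the real interpolation spaces $(\h,\V)_{2r,p}$ and $(\h,\V)_{2r,2}$. Both indices are optimal. For $A=(I-\Delta)^{-a/2}$ on the torus, the span lies between the Besov spaces $B^{2ar}_{p,p}$ and $B^{2ar}_{p,\infty}$. If the kernel of $A$ is bounded below by a positive constant, the span is the same for all $r\ge1/2$.

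The answer to the second part of the question is negative. We prove this for a class of \emph{localized} operators, which contains the examples above. For $r\le1/2$, the minimax rate over $\Omega(r,R)$, among all estimators and all sequential ways of choosing the points, is
\begin{equation}\label{eq:new}
R\,\eps_n^{\frac{r}{2r+1+1/(b-1)}}\,.
\end{equation}
Part of the rate \eqref{eq:BM} is therefore due to what the positions $X_i$ reveal about $f$.

We then measure this information. Suppose that, before choosing her points, the statistician sees $N$ unlabeled draws from a design $\nu$ with $f\in\Omega_\nu(r,R)$. The effect is to multiply $n$ in \eqref{eq:new} by $(N+1)^{1/(b-1)}$, until the rate \eqref{eq:BM} is reached. This happens when $N$ is of order $\eps_n^{-1/(2br+b+1)}$, and further draws do not help. Up to a logarithm, the upper bound holds without localization, under a mild entropy condition.

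For $r>1/2$, the rate is no longer a function of $r$ and $b$ alone. We determine its exponent for $N=0$ and the differentiation problem, the running example of \cite{BM}. It equals $\min\{r/(2r+2),1/5\}$, whereas the exponent in \eqref{eq:BM} tends to $1/2$ as $r\to\infty$.

\subsection{Related work}
Rates under source and eigenvalue conditions go back to \cite{CDV} for the prediction error. For the reconstruction error see \cite{BM,FS} and the survey \cite{RHM}. In these works the points are drawn from the distribution that defines the source condition. For one fixed measure, source sets are known to be balls of Hilbertian interpolation spaces \cite{SS,KSW}. The discussion in \cite[Section 4]{BM} raises the issue of how source conditions relate to ordinary regularity. To our knowledge, the union over all measures has been identified only for $r=1/2$, where it gives the variation space $\V$. This fact is familiar from the theory of neural networks \cite{Bach,EMW} and is essentially Elfving's theorem on optimal design \cite{Elf}.

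Our localized operators admit a form of Donoho's wavelet--vaguelette decomposition \cite{Don}. Once $\Omega(r,R)$ has been compared with Besov balls, the exponent in \eqref{eq:new} can be recognized as that of the ``sparse zone'' of deconvolution in white noise, where it comes with a logarithm \cite{JKPR}. We show that sequential sampling removes this logarithm and gains nothing more. The dependence on $N$ and the result for $r>1/2$ cannot be read off from any Besov ball, and we know of no earlier counterpart. Table~\ref{tab} lists the exponents.

\begin{table}[ht]
{\small\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|c|}
\hline
Observation points & Exponent of $1/n$ & Range & Reference\\
\hline
i.i.d.\ from $\nu$ & $\frac{r}{2r+1+1/b}$ & $r>0$ & \cite{BM}\\
\hline
chosen, $N=0$ & $\frac{r}{2r+1+1/(b-1)}$ & $r\le\frac12$ & Theorem \ref{th:main}\\
\hline
chosen, $N=n^\alpha$ & $\min\big\{\frac{r}{2r+1+1/b},\frac{r(1+\alpha/(b-1))}{2r+1+1/(b-1)}\big\}$ & $r\le\frac12$ & Theorem \ref{th:main}\\
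\hline
chosen, $N=0$, differentiation & $\min\big\{\frac r{2r+2},\frac15\big\}$ & $r>\frac12$ & Theorem \ref{th:diff}\\
\hline
\end{tabular}}
\medskip
\caption{\label{tab}Minimax exponents of the reconstruction error for localized operators.}
\end{table}

Sequential designs for regression over classes defined without reference to a design are studied in \cite{CWN,Bull,SJSG}. Our proofs borrow several devices. The elimination step is a variant of median elimination \cite{EMM} and distilled sensing \cite{HCN}. The lower bound for sequential sampling adapts an argument of Arias-Castro, Cand\`es and Davenport \cite{ACD}. For general operators we use the greedy design and determinant bound known from Gaussian process bandits \cite{SKKS}, together with Maurey's empirical method. The refinement scheme for differentiation is modelled on the adaptive partitions of Birman and Solomyak \cite{BS}.

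Section~\ref{se:not} fixes the framework. The results are stated in Section~\ref{se:main} and discussed in Section~\ref{se:disc}. Sections~\ref{se:targets}, \ref{se:upper} and \ref{se:lower} prove the description of the targets, the upper rates and the lower rates. The Appendix contains two auxiliary lemmata.

\section{Notation and Preliminaries}\label{se:not}

\subsection{Operators and source sets}
As in \cite{BM}, $\h$ is a real separable Hilbert space and $\X$ is a standard Borel space. We assume that $(Af)(x)=\inner{f,F_x}$ for a measurable map $x\mapsto F_x$ with $\norm{F_x}\le\kappa$. The kernel of $A$ is $K(x,y)=\inner{F_x,F_y}$. A design is a probability measure $\nu$ on $\X$. We write $S_\nu$ for $A$ viewed as a map into $L^2(\nu)$, so that
\[
S_\nu^*v=\int v(x)F_x\,d\nu(x)\,,\qquad B_\nu=S_\nu^*S_\nu=\int F_x\otimes F_x\,d\nu(x)\,.
\]
The eigenvalues of $B_\nu$, in decreasing order, are $\mu_i(\nu)$. The singular value decomposition of $S_\nu$ gives
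\begin{equation}\label{eq:svd}
\Omega_\nu(r,R)=\big\{S_\nu^*(S_\nu S_\nu^*)^{r-\frac12}h:\norm h_{L^2(\nu)}\le R\big\}\qquad\text{for } r\ge\tfrac12\,.
\end{equation}

For a signed measure $\pi$ on $\X$, let $\norm\pi$ be its total variation. Define
\[
\norm f_{(r)}:=\inf\{R:f\in\Omega(r,R)\}\,,\qquad
\norm f_\V:=\inf\Big\{\norm\pi:f=\int F_x\,d\pi(x)\Big\}\,.
\]
The Banach space $\V=\{f:\norm f_\V<\infty\}$ is continuously embedded in $\h$. The norm of the real interpolation space $(\h,\V)_{\theta,q}$ is
\[
\norm f_{\theta,q}:=\big\|\big(2^{i\theta}\mathsf K(2^{-i},f)\big)_{i\in\mathbb Z}\big\|_{\ell^q}\,,\qquad
\mathsf K(t,f):=\inf_{u\in\V}\big(\norm{f-u}+t\norm u_\V\big)\,.
\]
Throughout, $p$ is tied to $r$ by $1/p=r+1/2$. The positive constants $c,C$, and those implicit in $\asymp$, may depend on $r$ and on the constants in the assumptions on $A$. They never depend on $\sigma,R,n,N,\nu$ or $f$.

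\subsection{Localized operators}
For $b>1$ and $j\ge0$ put $\rho_j:=2^{-j(b-1)/2}$.

\begin{defi}\label{def:loc}
The operator $A$ is \emph{localized with exponent $b$} if there are a constant $L$ and an orthonormal basis $\{\psi_{jk}:j\ge0,\ 1\le k\le2^j\}$ of $\h$ such that
\begin{enumerate}
\item[(i)] $\sum_k|A\psi_{jk}(x)|\le L\rho_j$ for all $j$ and $x$;
\item[(ii)] $\psi_{jk}=\int F_x\,d\pi_{jk}(x)$ for signed measures with $\norm{\pi_{jk}}\le L/\rho_j$.
\end{enumerate}
We then write $f_{jk}:=\inner{f,\psi_{jk}}$ and $\nu_{jk}:=|\pi_{jk}|/\norm{\pi_{jk}}$.
\end{defi}

By (i), the trace of $B_\nu$ on the levels $j\ge J$ is at most $C\rho_J^2$. The other levels span a space of dimension $2^J-1$, so $\sum_{i\ge2^J}\mu_i(\nu)\le C\rho_J^2$. Consequently, for some $\beta$,
\begin{equation}\label{eq:eig}
\mu_i(\nu)\le\beta i^{-b}\qquad\text{for all $i$ and all designs }\nu\,.
\end{equation}
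Thus the upper rate \eqref{eq:BM} of \cite[Theorem 3.4]{BM} holds uniformly over all designs.

\begin{example}[Differentiation]\label{ex:diff}
Let $\h$ consist of the functions in $L^2[0,1]$ with mean zero, and let $Af(x)=\int_0^xf$. Then $F_x=\mathbf 1_{[0,x]}-x$, $K(x,y)=\min(x,y)-xy$ and $\kappa=1/2$. The Haar function of a dyadic interval $[x_1,x_2)$ with length $2^{-j}$ and midpoint $\bar x$ equals $2^{j/2}(2F_{\bar x}-F_{x_1}-F_{x_2})$. Its image under $A$ is a tent of height $2^{-j/2}/2$ on that interval. Hence $A$ is localized with $b=2$ and $L=4$.
\end{example}

\begin{example}[Sobolev scale]\label{ex:sob}
Let $\h=L^2(\mathbb T^d)$ and $A=(I-\Delta)^{-a/2}$ with $a>d/2$, so that $K$ is a periodic Mat\'ern kernel. Let $\psi$ be a periodized Meyer wavelet at scale $2^{-l}$ and position $z$. Then
\[
|A^{\pm1}\psi(x)|\le C\,2^{l(d/2\mp a)}\big(1+2^l\operatorname{dist}(x,z)\big)^{-d-1}\,,
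\]
because the symbols $(4^{-l}+|\omega|^2)^{\mp a/2}$ are smooth, uniformly in $l$, on the spectra of the mother wavelets. List the basis by decreasing scale and cut the list into groups of $2^j$ elements. Each group meets at most two scales, and these satisfy $2^{ld}\asymp2^j$. Taking $d\pi=A^{-1}\psi\,dx$, we see that $A$ is localized with $b=2a/d$.
\end{example}

\subsection{Sampling strategies}
An \emph{$(n,N)$-strategy} first receives unlabeled points $X_1',\dots,X_N'$, drawn i.i.d.\ from an unknown design $\nu$. It then makes at most $n$ observations \eqref{eq:model}. Each $X_i\in\X$ may be any measurable function of the unlabeled points, the earlier observations and an independent randomization. Finally it returns $\hat f\in\h$. We call the strategy \emph{one-stage} if the $X_i$ do not depend on the responses. The minimax risk is
\[
\risk_{n,N}:=\inf_{(n,N)\text{-strategies}}\ \sup_\nu\ \sup_{f\in\Omega_\nu(r,R)}\big(\E\norm{\hat f-f}^2\big)^{1/2}\,.
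\]
For $N=0$ this is the minimax risk over $\Omega(r,R)$ with full control of the design. For $N=n$, the choice $X_i=X_i'$ gives the experiment of \cite{BM}.

As in \cite{BM}, our rates are asymptotic in $n$ and track $\sigma$ and $R$. The threshold $n_0$ below may depend on all parameters, including $\sigma$ and $R$, but not on $N$.

\section{Main results: the set of targets and its convergence rates}\label{se:main}

We first describe the targets for an arbitrary operator.

\begin{theo}\label{th:gen}
\begin{enumerate}
\item[(i)] For $0<r\le1/2$ the set $\Omega(r,R)$ is convex, and $\norm f_{(1/2)}=\norm f_\V$.
\item[(ii)] For $0<r<1/2$, with constants depending only on $r$,
\[
c\norm f_{2r,2}\le\norm f_{(r)}\le C\norm f_{2r,p}\,.
\]
In general the index $2$ cannot be decreased and the index $p$ cannot be increased.
\item[(iii)] Suppose that $K\ge c_0>0$ on $\X_0\times\X_0$, for a measurable $\X_0\subset\X$. Let $\pi\neq0$ be a finite positive measure on $\X_0$. Then $f=\int F_x\,d\pi$ is an eigenvector of some $B_\nu$, and $f\in\Omega_\nu(r,\kappa c_0^{-r}\norm\pi)$ for every $r>0$. If $\X_0=\X$, then $\Omega(r,R)$ spans $\V$ for every $r\ge1/2$.
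\end{enumerate}
\end{theo}

For localized operators the description is explicit.

\begin{theo}\label{th:besov}
Let $A$ be localized and $0<r\le1/2$. Put $\beta_j(f):=\rho_j^{-2r}(\sum_k|f_{jk}|^p)^{1/p}$. Then
\[
L^{-2r}\sup_j\beta_j(f)\le\norm f_{(r)}\le L^{2r}\Big(\sum_j\beta_j(f)^p\Big)^{1/p}\,.
\]
In Example~\ref{ex:sob} this reads $c\norm f_{B^{2ar}_{p,\infty}}\le\norm f_{(r)}\le C\norm f_{B^{2ar}_{p,p}}$.
\end{theo}

We come to the rates. Define
\[
\varphi(\eps,N):=\max\Big\{\eps^{\frac r{2r+1+1/b}}\,,\ \Big(\eps\,(N+1)^{-\frac1{b-1}}\Big)^{\frac r{2r+1+1/(b-1)}}\Big\}\,.
\]

\begin{theo}\label{th:main}
Let $A$ be localized with exponent $b$, and let $0<r\le1/2$. For all $\sigma,R>0$, all $n\ge n_0$ and all $N\ge0$,
\[
c\,R\,\varphi(\eps_n,N)\le\risk_{n,N}\le C\,R\,\varphi(\eps_n,N)\,.
\]
In particular $\risk_{n,0}$ is of order \eqref{eq:new}. The order \eqref{eq:BM} is attained if and only if $N+1$ is at least of order $\eps_n^{-1/(2br+b+1)}$.
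\end{theo}

Up to a logarithm, localized operators are the worst case.

\begin{theo}\label{th:upper}
Let $A$ satisfy \eqref{eq:eig} with $b>1$. Suppose that, for some $d_0$ and all $\delta\in(0,1]$, the set $\{F_x:x\in\X\}$ contains a $\delta$-net with at most $(2/\delta)^{d_0}$ elements. Let $0<r\le1/2$. For $n\ge n_0$ and all $N\ge0$, there is a one-stage strategy whose maximal risk is at most $CR\,\varphi(\eps_n\log n,N)$.
\end{theo}

The net condition holds whenever $x\mapsto F_x$ is H\"older continuous on a bounded subset of $\R^d$. Our last result completes the range of $r$ for differentiation.

\begin{theo}\label{th:diff}
In Example~\ref{ex:diff}, let $r>1/2$ and $\gamma:=\min\{\frac r{2r+2},\frac15\}$. For $n\ge n_0$,
\[
c\,R\,\eps_n^\gamma\le\risk_{n,0}\le C\,R\,\eps_n^\gamma\log n\,.
\]
\end{theo}

\section{Discussion}\label{se:disc}

{\em Where $b-1$ comes from.} Under a design that is spread out, a basis function $\psi_{jk}$ behaves like an eigenvector with eigenvalue $2^{-jb}$. Under a design concentrated on it, the eigenvalue rises to $2^{-j(b-1)}$, and the source condition allows a correspondingly larger coefficient. A target may thus be rough wherever its design has much mass. A sample from that design goes to these places automatically. A statistician without such a sample has to search all $2^j$ positions.

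{\em The value of an unlabeled point.} The critical number $\eps_n^{-1/(2br+b+1)}$ equals $\lam_n^{-1/b}$, where $\lam_n$ is the regularization parameter of \cite{BM}. It is the order of their bound on the effective dimension, and it is much smaller than $n$. Below this number, unlabeled points are very valuable. For differentiation the risk depends on the product $n(N+1)$, so doubling the unlabeled sample is worth as much as doubling the number of responses.

{\em Beyond $r=1/2$.} Let $\X$ be the set of pairs $(j,k)$ and put $F_{(j,k)}=\rho_j\psi_{jk}$. This operator is localized and every $B_\nu$ is diagonal. Hence Lemma~\ref{le:coef} below holds for all $r$, and so does the proof of Theorem~\ref{th:main} for $N=0$. With $b=2$ the exponent is $r/(2r+2)$ for all $r$, in contrast with Theorem~\ref{th:diff}. The reason for the difference is Theorem~\ref{th:gen}(iii). For differentiation, every monotone $f\in\h$ that is constant near both endpoints satisfies all source conditions, for a suitable design.

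{\em Limitations.} Our strategies use the values of $r$, $b$ and $\sigma/R$. The lower rates are proved only for localized operators. Theorem~\ref{th:diff} leaves a logarithmic gap, and we do not know its analogue for general $a$ and $d$ in Example~\ref{ex:sob}.

\section{Proof of the Description of the Targets}\label{se:targets}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
(i) By Douglas' lemma, recalled in the Appendix, $f\in\Omega_\nu(r,R)$ if and only if $f\otimes f\preceq R^2B_\nu^{2r}$. In the operator order the left side is convex in $f$. The right side is concave in $\nu$, since $2r\le1$. This gives convexity.

If $f=S_\nu^*v$, then $\norm f_\V\le\norm v_{L^2(\nu)}$. Conversely, $\int F_x\,d\pi=S_\nu^*v$ with $\nu=|\pi|/\norm\pi$ and $|v|=\norm\pi$. Now use \eqref{eq:svd}.

(ii) Put $\theta=2r$. If $f\in\Omega_\nu(r,R)$, then
\[
\mathsf K(t,f)^2\le2\min_v\big(\norm{f-S_\nu^*v}^2+t^2\norm v^2_{L^2(\nu)}\big)=2t^2\inner{f,(B_\nu+t^2)^{-1}f}\,.
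\]
Since $\sum_{i\in\mathbb Z}4^{i(\theta-1)}(\mu+4^{-i})^{-1}\le C\mu^{-\theta}$ for $\mu>0$, we get $\norm f_{\theta,2}\le CR$.

Conversely, let $0<\norm f_{\theta,p}<\infty$. By the equivalence of the $K$- and $J$-methods \cite[Sections 3.2--3.3]{BL}, we can write $f=\sum_{i\in\mathbb Z}f_i$ in $\h$, where $f_i=\int F_x\,d\pi_i$ and
\[
\norm{f_i}\le a_i2^{-i\theta}\,,\qquad\norm{\pi_i}\le a_i2^{i(1-\theta)}\,,\qquad\norm a_{\ell^p}\le C\norm f_{\theta,p}\,.
\]
Replacing $a_i$ by $\sum_l2^{-|i-l|/2}a_l$, we may assume $0<a_{i+1}\le\sqrt2\,a_i$. Put
\[
w_i=\frac{a_i^p}{\norm a_{\ell^p}^p}\,,\qquad\nu=\sum_iw_i\frac{|\pi_i|}{\norm{\pi_i}}\,,\qquad t_i=2^{-i}w_i^{1/2}\,,\qquad\alpha_i=a_iw_i^{-\theta/2}\,,
\]
using an arbitrary design in the $i$-th term of $\nu$ if $\pi_i=0$. Then $t_{i+1}\le t_i/\sqrt2$. Also $\norm\alpha_{\ell^2}=\norm a_{\ell^p}$, because $2-p\theta=p$.

The density $d\pi_i/d\nu$ has norm at most $w_i^{-1/2}\norm{\pi_i}$ in $L^2(\nu)$. Therefore
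\[
\norm{B_\nu^{-s/2}f_i}\le\alpha_it_i^{\theta-s}
\]
for $s=0$ and $s=1$, and by H\"older's inequality for all $s\in[0,1]$. Here inverses are taken on $(\ker B_\nu)^\perp$. Let $\eta=\min(\theta,1-\theta)$ and $h_i=B_\nu^{-r}f_i$. For $i\le l$,
\[
|\inner{h_i,h_l}|\le\norm{B_\nu^{-(\theta+\eta)/2}f_i}\,\norm{B_\nu^{-(\theta-\eta)/2}f_l}\le\alpha_i\alpha_l\,2^{-\eta(l-i)/2}\,.
\]
Hence $h=\sum_ih_i$ converges, $\norm h\le C\norm a_{\ell^p}$ and $f=B_\nu^rh$.

To see that $p$ is optimal, let the $F_x$ be the unit vectors of $\ell^2$. Then $\norm\cdot_{(r)}$ is the $\ell^p$ norm, while $(\h,\V)_{\theta,q}=(\ell^2,\ell^1)_{\theta,q}$ is the Lorentz space $\ell^{p,q}$.

To see that $2$ is optimal, take Example~\ref{ex:diff} and $f=\sum_{i\ge0}c_ie_i$ with $e_i(x)=\sqrt2\cos(2^i\pi x)$. Under the uniform design $e_i$ is an eigenvector with eigenvalue $\asymp4^{-i}$, so $\norm f_{(r)}\le C\norm{(2^{i\theta}c_i)}_{\ell^2}$. On the other hand, $\norm{Ae_i}_\infty\le2^{-i}$ gives $|c_i|\le\mathsf K(2^{-i},f)$. Thus $\norm f_{\theta,q}\ge\norm{(2^{i\theta}c_i)}_{\ell^q}$.

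(iii) On $\X_0$ the function $g=Af=\int K(\cdot,y)\,d\pi(y)$ is at least $c_0\norm\pi$. So $\mu:=(\int g^{-1}d\pi)^{-1}\ge c_0$, and $d\nu:=\mu g^{-1}d\pi$ is a design. It satisfies $B_\nu f=\int g(x)F_x\,d\nu=\mu f$. Thus $f=B_\nu^r(\mu^{-r}f)$, with $\norm f\le\kappa\norm\pi$. The last claim follows from the Jordan decomposition and \eqref{eq:svd}.
\end{proof}

For localized operators we need to know how the coefficients of a target are tied to its design.

\begin{lem}\label{le:coef}
Let $A$ be localized and $0<r\le1/2$.
\begin{enumerate}
\item[(a)] Let $f\in\Omega_\nu(r,R)$ and $w_{jk}:=(L\rho_j)^{-1}\int|A\psi_{jk}|\,d\nu$. For each $j$ we have $\sum_kw_{jk}\le1$, and
\[
f_{jk}=(L^2\rho_j^2w_{jk})^rh_{jk}\qquad\text{with}\qquad\sum_kh_{jk}^2\le R^2\,.
\]
\item[(b)] Let $w_{jk}\ge0$ with $\sum_{j,k}w_{jk}=1$, and put $\nu=\sum_{j,k}w_{jk}\nu_{jk}$. If $f_{jk}=(L^{-2}\rho_j^2w_{jk})^rh_{jk}$ with $\sum_{j,k}h_{jk}^2\le R^2$, then $f\in\Omega_\nu(r,R)$.
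\end{enumerate}
\end{lem}

\begin{proof}
(a) The bound on $\sum_kw_{jk}$ follows from Definition~\ref{def:loc}(i). For $u=\sum_ku_k\psi_{jk}$, the Cauchy--Schwarz inequality gives $(Au)^2\le L\rho_j\sum_ku_k^2|A\psi_{jk}|$. Let $P$ be the projection onto level $j$. Integration yields $PB_\nu P\preceq\sum_kL^2\rho_j^2w_{jk}\,\psi_{jk}\otimes\psi_{jk}$, and Lemma~\ref{le:op} applies.

(b) For $u\in\h$ we have $\inner{u,\psi_{jk}}^2=(\int Au\,d\pi_{jk})^2\le L^2\rho_j^{-2}\int(Au)^2d\nu_{jk}$. Hence $\sum_{j,k}L^{-2}\rho_j^2w_{jk}\,\psi_{jk}\otimes\psi_{jk}\preceq B_\nu$. Apply Lemma~\ref{le:op} with $P=I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:besov}]
The left inequality follows from Lemma~\ref{le:coef}(a) and H\"older's inequality in the form
\begin{equation}\label{eq:holder}
\norm{(w_k^rh_k)}_{\ell^p}\le\Big(\sum_kw_k\Big)^r\norm h_{\ell^2}\,.
\end{equation}
For the right one, suppose that $Z:=\sum_j\beta_j(f)^p\in(0,\infty)$. Use Lemma~\ref{le:coef}(b) with $w_{jk}=|\rho_j^{-2r}f_{jk}|^p/Z$. Since $2-2rp=p$, we get $\sum h_{jk}^2=L^{4r}Z^{2r+1}=L^{4r}Z^{2/p}$.

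In Example~\ref{ex:sob}, $\rho_j^{-2r}\asymp2^{l(2ar+d/2-d/p)}$ at scale $2^{-l}$. This is the weight in the wavelet characterization of $B^{2ar}_{p,q}$.
\end{proof}

\section{Proof of Upper Rates}\label{se:upper}

\subsection{Choice of the resolution}
For $J\ge0$ put
\[
N_J:=\min(N+1,2^J)\,,\qquad t_J:=\rho_J^2/N_J\,.
\]
Both the upper and the lower bounds will balance $R^2t_J^{2r}$ against $\sigma^22^J/(nt_J)$.

\begin{lem}\label{le:J}
For $0<\eps\le1$, let $J=J(\eps)$ be the largest integer with $\eps2^J\le t_J^{2r+1}$. Then $2^J\le\eps^{-1/b}$ and
\[
\eps2^J/t_J\asymp t_J^{2r}\asymp\varphi(\eps,N)^2\,.
\]
\end{lem}

\begin{proof}
We have $t_0=1$ and $1\le t_j/t_{j+1}\le2^b$. So $J$ exists and $\eps2^J\asymp t_J^{2r+1}$. The bound on $2^J$ follows from $t_J^{2r+1}\le\rho_J^2$. Solving the definition of $t=t_J$ for $2^J$ gives $2^J=\max\{t^{-1/b},((N+1)t)^{-1/(b-1)}\}$. Therefore
\[
\max\Big\{\eps\,t^{-(2r+1+1/b)}\,,\ \eps(N+1)^{-\frac1{b-1}}\,t^{-(2r+1+1/(b-1))}\Big\}\asymp1\,,
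\]
which means that $t^r\asymp\varphi(\eps,N)$.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{th:main}}
Let $f\in\Omega_\nu(r,R)$, with $w_{jk}$ and $h_{jk}$ as in Lemma~\ref{le:coef}(a). Put $J=J(\eps_n)$, $t=t_J$ and $\eta_j=(1+|j-J|)^{-2-1/r}$. Both $\sum_j\eta_j$ and $\sum_j\eta_j^{2r}$ are bounded by a constant.

Call $(j,k)$ \emph{heavy} if $\rho_j^2w_{jk}\ge t\eta_j$, and \emph{light} otherwise. Level $j$ has at most $s_j:=\lfloor\rho_j^2/(t\eta_j)\rfloor$ heavy indices, and $s_j=0$ for large $j$. By Lemma~\ref{le:coef}(a),
\begin{equation}\label{eq:light}
\sum_{(j,k)\text{ light}}f_{jk}^2\le R^2\sum_j(L^2t\eta_j)^{2r}\le CR^2t^{2r}\,.
\end{equation}

{\bf Step 1: candidates.} For $j\le J$ let $\mathcal C_j$ be the whole level $j$. For $j>J$ let
\[
\mathcal C_j:=\{k:\rho_j^2\hat w_{jk}\ge t\eta_j/2\}\,,\qquad\hat w_{jk}:=\frac1N\sum_{i=1}^N\frac{|A\psi_{jk}(X_i')|}{L\rho_j}\,,
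\]
where $\hat w_{jk}:=0$ if $N=0$. Since $\sum_k\hat w_{jk}\le1$, we have $|\mathcal C_j|\le2N_J2^{-(j-J)(b-1)}/\eta_j$ for $j>J$. Hence
\begin{equation}\label{eq:count}
\sum_j|\mathcal C_j|\,\eta_j^{-2}\le C2^J\,.
\end{equation}

Let $W$ be the sum of $f_{jk}^2$ over the heavy indices that are not candidates. Such an index has $j>J$ and $\hat w_{jk}<w_{jk}/2$. The terms averaged in $\hat w_{jk}$ lie in $[0,1]$ and have mean $w_{jk}$. By Chebyshev's inequality, the probability that $\hat w_{jk}<w_{jk}/2$ is at most
\[
\min\Big\{1,\frac8{(N+1)w_{jk}}\Big\}\le\Big(\frac8{(N+1)w_{jk}}\Big)^{2r}\,.
\]
This bound is trivially true for $N=0$. It follows that
\begin{equation}\label{eq:missed}
\E W\le R^2\sum_{j>J}\Big(\frac{8L^2\rho_j^2}{N+1}\Big)^{2r}\le CR^2t^{2r}\,.
\end{equation}

{\bf Step 2: elimination.} Let $f_0\in\h$ be a preliminary estimate. To \emph{probe} $(j,k)$, draw $X$ from $\nu_{jk}$, observe the response $Y$ at $X$, and return
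\[
\inner{f_0,\psi_{jk}}+\frac{d\pi_{jk}}{d\nu_{jk}}(X)\,\big(Y-Af_0(X)\big)\,.
\]
This variable has mean $f_{jk}$ and variance at most $L^2\rho_j^{-2}\bar\sigma^2$, where $\bar\sigma^2:=\sigma^2+\kappa^2\norm{f-f_0}^2$.

On each level with $s_j\ge1$, run the procedure of Lemma~\ref{le:halving} on $\mathcal C_j$, with $s=s_j$ and $\ell=\ell_j:=\lceil c_1n2^{-J}\eta_j^{-2}\rceil$. Estimate all other coefficients by zero, and call the result $\hat f$.

By \eqref{eq:count}, this takes at most $C(c_1n+2^J)$ observations. By Lemma~\ref{le:J}, $2^J=o(n)$ uniformly in $N$. So for a small constant $c_1$ and $n\ge n_0$, at most $n/2$ observations are used.

The variance term in Lemma~\ref{le:halving} for level $j$ is
\[
21\,s_jL^2\rho_j^{-2}\bar\sigma^2/\ell_j\le C\eta_j\,\bar\sigma^22^J/(nt)\le C\eta_j\,(\bar\sigma/\sigma)^2R^2t^{2r}\,.
\]
Apply that lemma conditionally on $f_0$ and the unlabeled points, with $H$ the set of heavy candidates. Together with \eqref{eq:light} and \eqref{eq:missed}, it gives
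\begin{equation}\label{eq:run}
\E\norm{\hat f-f}^2\le CR^2t^{2r}\Big(1+\frac{\kappa^2}{\sigma^2}\,\E\norm{f-f_0}^2\Big)\,.
\end{equation}

{\bf Step 3: a second run.} Carry out Step 2 with $f_0=0$. Since $\norm f\le\kappa^{2r}R$, the right side of \eqref{eq:run} tends to zero as $n\to\infty$, uniformly in $N$, $\nu$ and $f$. It is therefore at most $\sigma^2/\kappa^2$ for $n\ge n_0$. Repeat Step 2 with the first output as $f_0$. Now \eqref{eq:run} gives the bound $CR^2t^{2r}$, and Lemma~\ref{le:J} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{th:upper}}
Put $J=J(\eps_n\log n)$, $t=t_J$, $m=2^J$ and $\lam=m^{-b}$. Then $t=\lam m/N_J$, and $2m\le n$ for $n\ge n_0$.

{\bf Step 1: the design.} Choose $x_1,\dots,x_m$ recursively. With $G_i=m\lam+\sum_{l\le i}F_{x_l}\otimes F_{x_l}$ and $s_i=\sup_x\inner{F_x,G_i^{-1}F_x}$, let $x_{i+1}$ attain at least half of this supremum. The $s_i$ decrease. The rank-one determinant formula and \eqref{eq:eig}, applied to the uniform distribution $\bar\nu$ on the $x_i$, give
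\[
m\log(1+s_m/2)\le\log\det(I+\lam^{-1}B_{\bar\nu})\le\sum_{l\ge1}\log\big(1+\beta(m/l)^b\big)\le Cm\,.
\]
So $s_m\le C$, and $M:=B_{\bar\nu}+\lam=G_m/m$ satisfies
\begin{equation}\label{eq:lev}
\sup_x\norm{M^{-1/2}F_x}^2\le Cm\,.
\end{equation}

Observe each $x_i$ exactly $\lfloor n/(2m)\rfloor$ times. If $N':=\min(N,m)\ge1$, also observe each of $X_1',\dots,X_{N'}'$ exactly $\lfloor n/(2N')\rfloor$ times. Let $T=n^{-1}\sum_iF_{X_i}\otimes F_{X_i}$. Then
\[
T+\lam\succeq\frac14M\qquad\text{and, if }N\ge1,\qquad T\succeq\frac1{4N'}\sum_{i\le N'}F_{X_i'}\otimes F_{X_i'}\,.
\]

{\bf Step 2: the estimator.} The Tikhonov estimator is
\[
\tilde f=(T+\lam)^{-1}\frac1n\sum_iY_iF_{X_i}=T(T+\lam)^{-1}f+\zeta\,.
\]
Given the points, $\zeta$ is centered Gaussian with covariance at most $\sigma^2n^{-1}(T+\lam)^{-1}$. Put $R':=Rt^{r-1/2}$, and let $\hat f$ be the projection of $\tilde f$ onto the closure in $\h$ of $\{u:\norm u_\V\le R'\}$.

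For $f\in\Omega_\nu(r,R)$ let $u=\mathbf 1_{[t,\infty)}(B_\nu)f$. Then $\norm{f-u}\le Rt^r$, and $u=S_\nu^*v$ with $\norm v_{L^2(\nu)}\le R'$. In particular $\norm u_\V\le R'$. We have $\tilde f-u=e+\zeta$ with
\[
e=T(T+\lam)^{-1}(f-u)-\lam(T+\lam)^{-1}u\,.
\]
The projection satisfies $\norm{\hat f-u}^2\le\inner{e+\zeta,\hat f-u}$, whence
\begin{equation}\label{eq:proj}
\norm{\hat f-u}^2\le\norm e^2+4R'\norm{A\zeta}_\infty\,.
\end{equation}

{\bf Step 3: the two terms.} We claim that $\E\norm{(T+\lam)^{-1/2}u}^2\le C(R')^2m/N_J$. For $N=0$ this follows from \eqref{eq:lev}. For $N\ge1$, put $u'=\frac1{N'}\sum_{i\le N'}v(X_i')F_{X_i'}$, which has mean $u$. The claim then follows from
\[
\norm{(T+\lam)^{-1/2}u'}^2\le\frac4{N'}\sum_{i\le N'}v(X_i')^2\,,\qquad
\E\norm{M^{-1/2}(u-u')}^2\le\frac{Cm}{N'}(R')^2\,.
\]
Consequently $\E\norm e^2\le2R^2t^{2r}+C\lam(R')^2m/N_J\le CR^2t^{2r}$.

By \eqref{eq:lev}, each $A\zeta(x)$ has conditional variance at most $C\sigma^2m/n$. Passing to a $\lam$-net of $\{F_x\}$ changes the supremum by at most $\lam\norm\zeta$, and $\lam\E\norm\zeta\le\kappa\sigma/\sqrt n$. The Gaussian maximal inequality and the choice of $J$ give
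\[
\E\norm{A\zeta}_\infty\le C\sigma\sqrt{m\log n/n}\le CRt^{r+1/2}\,.
\]
By \eqref{eq:proj}, $\E\norm{\hat f-f}^2\le CR^2t^{2r}$, and we conclude with Lemma~\ref{le:J}. \qed

\subsection{Proof of the upper bound in Theorem~\ref{th:diff}}
Since $\norm{B_\nu}\le1$, the sets $\Omega(r,R)$ decrease with $r$. We may thus assume $1/2<r\le2/3$. Let $f\in\Omega_\nu(r,R)$ and $g=Af$. By \eqref{eq:svd}, $f=\int F_x\,d\pi$, where
\[
d\pi=v\,d\nu\,,\qquad v=(S_\nu S_\nu^*)^{r-1/2}h\,,\qquad\norm h_{L^2(\nu)}\le R\,,\qquad\norm\pi\le R\,.
\]

Let $Q=[x_1,x_2)$ be a dyadic interval with midpoint $\bar x$; its level is $j$ if $|Q|=2^{-j}$. Put $x_0=x_1-|Q|$, $x_3=x_2+|Q|$ and $Q^*=[x_0,x_3)\cap[0,1)$. Define
\[
d_Q:=2g(\bar x)-g(x_1)-g(x_2)\,,\qquad y_Q:=g(x_1)+g(x_2)-g(x_0)-g(x_3)\,,
\]
with the convention $y_Q:=0$ if $x_1=0$ or $x_2=1$. In all other cases $y_Q=|Q|\int\chi_Q\,d\pi$, where $\chi_Q$ is the trapezoid that equals one on $Q$ and vanishes outside $Q^*$. The Haar coefficient of $f$ on $Q$ is $f_Q=|Q|^{-1/2}d_Q$. It is the integral of the corresponding tent against $\pi$, so $|f_Q|\le\frac12|Q|^{1/2}|\pi|(Q)$. Hence
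\begin{equation}\label{eq:sub}
\max(|y_Q|,|d_Q|)\le|Q|\,|\pi|(Q^*)\,,\qquad\sum_{Q'\subset Q}f_{Q'}^2\le|Q|\,|\pi|(Q)^2\,.
\end{equation}

The condition $r>1/2$ limits the cancellation in $\pi$. As a result, the mass $|\pi|(Q)$ is mostly visible in the observable quantity $y_Q$.

\begin{lem}\label{le:osc}
There are numbers $u_Q\ge0$ and a constant $C_1\ge1$ such that
\[
|Q|\,|\pi|(Q)\le|y_Q|+u_Q\,,\qquad\sum_{|Q|=2^{-j}}u_Q^p\le C_1R^p2^{-j}\quad\text{for all }j\,.
\]
\end{lem}

\begin{proof}
For an interval $I$ and $\phi\in L^2(\nu)$, put $\phi_I=0$ if $I$ has $0$ or $1$ as an endpoint, or if $\nu(I)=0$. Otherwise let $\phi_I$ be the $\nu$-mean of $\phi$ on $I$.

Fix a finite family of disjoint intervals $I$ of length at most $\ell$. Then $P\phi:=\sum_I(\phi-\phi_I)\mathbf 1_I$ is an orthogonal projection in $L^2(\nu)$. Let $D$ be multiplication by $\sum_I\ell\nu(I)\mathbf 1_I$. For $z\in\h$, the function $Az$ vanishes at $0$ and $1$, and oscillates on the closure of $I$ by at most $\ell^{1/2}\norm z_{L^2(I,dx)}$. Therefore
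\[
\inner{PS_\nu z,\phi}_{L^2(\nu)}\le\sum_I(\ell\nu(I))^{1/2}\norm z_{L^2(I,dx)}\norm\phi_{L^2(I,\nu)}\le\norm z\,\norm{D^{1/2}\phi}_{L^2(\nu)}\,,
\]
that is, $PS_\nu S_\nu^*P\preceq D$. By Lemma~\ref{le:op}, $Pv=D^{r-1/2}h'$ with $\norm{h'}_{L^2(\nu)}\le R$. Thus
\[
o_I:=\int_I|v-v_I|\,d\nu\le\ell^{r-1/2}\nu(I)^r\norm{h'}_{L^2(I,\nu)}\,,
\]
and \eqref{eq:holder} gives $\sum_Io_I^p\le(R\ell^{r-1/2})^p$.

Put $u_Q:=2|Q|o_{Q^*}$. The intervals $Q^*$ of one level split into three families of disjoint intervals. Since $p(r+1/2)=1$, this proves the second claim. If $Q$ has $0$ or $1$ as an endpoint, then $|\pi|(Q)\le o_{Q^*}$. Otherwise
\[
|\pi|(Q)\le\int\chi_Q|v|\,d\nu\le|v_{Q^*}|\int\chi_Q\,d\nu+o_{Q^*}\le\Big|\int\chi_Qv\,d\nu\Big|+2o_{Q^*}\,.\qedhere
\]
\end{proof}

{\bf Step 1: the strategy.} Let $J$ be the largest integer with $2^{J(2r+2)}\eps_n\log n\le c_2$, for a small constant $c_2$. Put
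\[
\delta_1:=C_1^{1/p}R\,2^{-J(r+1/2)}\,,\qquad\delta_2:=R\,2^{-2Jr}\le\delta_1\,.
\]
Averaging $\lceil C\sigma^2\delta^{-2}\log n\rceil$ fresh responses gives a value of $g$ within $\delta/4$, with probability at least $1-n^{-2}$. Such values give $y_Q$ and $d_Q$ within $\delta$.

First estimate $y_Q$ and $d_Q$ within $\delta_1$ for all $Q$ of level at most $J$. \emph{Mark} $Q$ if one of the two estimates exceeds $2\delta_1$ in absolute value.

Then explore the dyadic tree, starting with a visit to $[0,1)$. At a visited $Q$, estimate $y_Q$ and $d_Q$ within $\delta_2$. \emph{Expand} $Q$, that is, visit both its children, if the new estimate of $y_Q$ exceeds $2\delta_2$ in absolute value or if $Q$ contains a marked interval. Stop when nothing is left to visit or the $n$ observations are used up.

Estimate $f_Q$ from the new estimate of $d_Q$ for visited $Q$, and by zero otherwise. Finally, project the result onto the ball of radius $R$ in $\h$, which contains $f$.

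With probability at least $1-1/n$, all estimates have their stated accuracy. The complementary event adds at most $4R^2/n$ to the squared risk, which is negligible for $n\ge n_0$. From now on we assume that all estimates are accurate.

{\bf Step 2: the number of observations.} The quantity $|Q|\,|\pi|(Q^*)$ increases with $Q$. By \eqref{eq:sub}, it exceeds $\delta_2$ for every expanded $Q$. So level $j$ has at most
\begin{equation}\label{eq:exp}
\min\big(2^j,\,3\cdot2^{2Jr-j}\big)
\end{equation}
expanded intervals. In total at most $C2^{Jr}$ intervals are visited, on at most $CJ$ levels. The number of observations is therefore at most
\[
C2^J+Cn\,\eps_n\log n\,\big(2^{J(2r+2)}+2^{5Jr}\big)\,.
\]
Since $r\le2/3$, we have $5r\le2r+2$. For small $c_2$ and $n\ge n_0$ the total is below $n$, so the exploration is completed.

{\bf Step 3: the error.} A visited interval of level $j$ contributes at most $2^j\delta_2^2$ to the squared error. By \eqref{eq:exp}, each level contributes at most $CR^22^{-2Jr}$ in this way.

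It remains to sum $f_Q^2$ over the unvisited $Q$. Every marked interval is visited. So an unvisited $Q$ of level at most $J$ has $|y_Q|,|d_Q|\le3\delta_1$. Call a visited interval that is not expanded a \emph{leaf}; it has $|y_Q|\le3\delta_2$. Call $Q$ \emph{rough} if $u_Q>\delta_1$. By Lemma~\ref{le:osc},
\begin{equation}\label{eq:rough}
\sum_{|Q|=2^{-j}}u_Q^p\le2^{J-j}\delta_1^p\,.
\end{equation}
So level $j$ has fewer than $2^{J-j}$ rough intervals, and none if $j\ge J$.

Given an unvisited $Q$, follow the path from the leaf above it down to $Q$. Either $Q$ is rough, or the path has a first interval $Q_1$ that is not rough. In the latter case $Q_1$ is the leaf itself, or an unvisited child of a rough interval. By \eqref{eq:sub} and Lemma~\ref{le:osc}, all coefficients inside $Q_1$ together contribute at most $(|y_{Q_1}|+u_{Q_1})^2/|Q_1|$. We sum the three kinds of terms over one level $j$.
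\begin{itemize}
\item The unvisited rough intervals give at most $2^{J-j}\cdot2^j(3\delta_1)^2$.
\item The unvisited, non-rough children of rough intervals have level at most $J$. They give at most $2^{J-j+2}\cdot2^j(4\delta_1)^2$.
\item For the non-rough leaves, \eqref{eq:sub} gives $2^j\sum y_Q^2\le3\delta_2\cdot3R$, and \eqref{eq:rough} gives $2^j\sum u_Q^2\le2^J\delta_1^2$.
\end{itemize}
Each bound is at most $CR^22^{-2Jr}$, and at most $CJ$ levels occur. For $n\ge n_0$ the squared error is thus at most
\[
CJR^22^{-2Jr}\le CR^2(\eps_n\log n)^{2\gamma}\log n\le CR^2\eps_n^{2\gamma}\log^2n\,.
\]
This proves the upper bound. \qed

\section{Proof of Lower Rates}\label{se:lower}

All lower bounds come from one prior. Let $A$ be localized. Fix a level $J$, disjoint sets $G_1,\dots,G_m\subset\{1,\dots,2^J\}$ with $\ell$ elements each, a set $U\subset\{1,\dots,m\}$ and $f_0\in\h$. For $l\in U$ let $I_l$ be uniform on $G_l$, and for $l\notin U$ let $I_l\in G_l$ be fixed. Let $\omega_1,\dots,\omega_m$ be uniform on $\{0,1\}$. All these variables are independent. Put
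\begin{equation}\label{eq:prior}
f=f_0+\delta\sum_{l=1}^m\omega_l\,\psi_{JI_l}\,.
\end{equation}

\begin{prop}\label{pr:low}
If $8nL^2\rho_J^2\delta^2\le\sigma^2m\ell$, then under this prior every $(n,0)$-strategy satisfies
\[
\E\norm{\hat f-f}^2\ge\frac{\delta^2}8\Big(|U|-\frac m4\Big)\,.
\]
\end{prop}

\begin{proof}
Let $\mathbb P_f$ be the law of all observations and of the randomization, when the target is $f$. The chain rule for the Kullback--Leibler divergence gives
\[
\mathcal K(\mathbb P_f,\mathbb P_{f'})=\frac1{2\sigma^2}\,\E_f\sum_i\big(A(f-f')(X_i)\big)^2\,.
\]
For $l\in U$, let $\mathbb P_{l,0}$ and $\mathbb P_{l,1}$ be the mixtures of the $\mathbb P_f$ given $\omega_l=0$ and $\omega_l=1$. Put $Z_l=\sum_i\sum_{k\in G_l}A\psi_{Jk}(X_i)^2$. When $\omega_l=0$, the target does not depend on $I_l$. Joint convexity of the divergence therefore yields
\[
\mathcal K_l:=\mathcal K(\mathbb P_{l,0},\mathbb P_{l,1})\le\frac{\delta^2}{2\sigma^2\ell}\,\E[Z_l\mid\omega_l=0]\le\frac{\delta^2}{\sigma^2\ell}\,\E Z_l\,.
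\]
By Definition~\ref{def:loc}(i), $\sum_lZ_l\le nL^2\rho_J^2$, wherever the points are placed. Hence $\sum_{l\in U}\mathcal K_l\le m/8$.

Let $\hat\omega_l=1$ if the projection of $\hat f-f_0$ onto $\operatorname{span}\{\psi_{Jk}:k\in G_l\}$ has norm at least $\delta/2$, and $\hat\omega_l=0$ otherwise. Each error $\hat\omega_l\ne\omega_l$ adds at least $\delta^2/4$ to the squared loss. By the Pinsker and Cauchy--Schwarz inequalities, the expected number of errors is at least
\[
\frac12\sum_{l\in U}\Big(1-\sqrt{\mathcal K_l/2}\Big)\ge\frac12\Big(|U|-\frac m4\Big)\,.\qedhere
\]
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{th:main}}
Let $J=J(\eps_n)$, and let $m\le2^J$ be the smallest power of two with $m\ge N_J$. Split level $J$ into $m$ sets $G_l$ of size $\ell=2^J/m$. Draw $f$ from \eqref{eq:prior}, with $f_0=0$ and all $I_l$ uniform. Take
\[
\nu=\frac1m\sum_{l=1}^m\nu_{JI_l}\,,\qquad
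m\delta^2=\min\Big\{R^2\Big(\frac{\rho_J^2}{L^2m}\Big)^{2r},\ \frac{\sigma^22^Jm}{8nL^2\rho_J^2}\Big\}\,.
\]
By Lemma~\ref{le:coef}(b), $f\in\Omega_\nu(r,R)$. The hypothesis of Proposition~\ref{pr:low} holds as well. Since $\rho_J^2/m\asymp t_J$, Lemma~\ref{le:J} gives $m\delta^2\asymp R^2\varphi(\eps_n,N)^2$.

If $m=2^J$, then $\nu$ is not random, and the unlabeled points are merely a randomization. Proposition~\ref{pr:low} applies with $|U|=m$.

Otherwise $m\ge N+1$. Generate each $X_i'$ by drawing a label $l$ uniformly and then a point from $\nu_{JI_l}$. Let $U$ be the set of labels never drawn, so that $\E|U|=m(1-1/m)^N\ge m/e$. Condition on the labels, the unlabeled points and $(I_l)_{l\notin U}$. The strategy becomes an $(n,0)$-strategy, and the conditional law of $f$ is the prior of Proposition~\ref{pr:low}.

In both cases $\risk_{n,N}^2\ge\frac18\big(\frac1e-\frac14\big)m\delta^2$, which is the lower bound. The last assertion of the theorem follows by equating the two terms of $\varphi$. \qed

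\subsection{Proof of the lower bound in Theorem~\ref{th:diff}}
Here $\rho_J^2=2^{-J}$. We use two priors.

{\bf One hidden Haar function.} Let $\nu$ be uniform on the two endpoints and the midpoint of the support of $\psi_{Jk}$. The range of $B_\nu$ is spanned by the corresponding $F_x$, and it contains $\psi_{Jk}$. For $u$ in this range, $Au$ is piecewise linear with knots at these three points, and it vanishes at $0$ and $1$. Each linear piece has length at least $2^{-J-1}$. Hence
\[
\norm u^2\le2^{J+3}\sum_{x\in\operatorname{supp}\nu}Au(x)^2=24\cdot2^J\inner{u,B_\nu u}\,.
\]
So all nonzero eigenvalues of $B_\nu$ are at least $2^{-J}/24$, and $\delta\psi_{Jk}\in\Omega(r,R)$ for $0\le\delta\le R(2^{-J}/24)^r$. Proposition~\ref{pr:low}, with $f_0=0$, $m=|U|=1$ and $\ell=2^J$, gives
\[
\risk_{n,0}^2\ge cR^2\min\{2^{-2Jr},\,\eps_n4^J\}\,.
\]
Choosing $2^J\asymp\eps_n^{-1/(2r+2)}$ yields $\risk_{n,0}\ge cR\,\eps_n^{r/(2r+2)}$.

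{\bf Monotone targets.} For $J\ge2$, consider the $m=2^{J-1}$ Haar functions of level $J$ supported in $\X_0=[1/4,3/4]$. Their measures $\pi_{Jk}$ from Example~\ref{ex:diff} live on $\X_0$ and have total variation $4\cdot2^{J/2}$. For $\omega\in\{0,1\}^m$, the measure
\[
\pi_\omega=\delta\sum_k\big(|\pi_{Jk}|+\omega_k\pi_{Jk}\big)
\]
is positive, with mass at most $4\delta2^{3J/2}$. We have $K\ge1/16$ on $\X_0\times\X_0$. By Theorem~\ref{th:gen}(iii), all the functions $\int F_x\,d\pi_\omega$ lie in $\Omega(r,R)$ as soon as $\delta\le cR2^{-3J/2}$.

These functions have the form \eqref{eq:prior} with $\ell=1$. Proposition~\ref{pr:low} with $|U|=m$ gives
\[
\risk_{n,0}^2\ge cR^2\min\{4^{-J},\,\eps_n8^J\}\,.
\]
Choosing $2^J\asymp\eps_n^{-1/5}$ yields $\risk_{n,0}\ge cR\,\eps_n^{1/5}$. \qed

\appendix
\section{Auxiliary lemmata}

\begin{lem}\label{le:op}
Let $T$ and $D$ be bounded positive operators on a Hilbert space, and let $P$ be an orthogonal projection with $PTP\preceq D$. Let $0<s\le1/2$. For every $h$ there is $h'$ with $\norm{h'}\le\norm h$ and $PT^sh=D^sh'$.
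\end{lem}

\begin{proof}
Hansen's inequality \cite{Han} gives $PT^{2s}P\preceq(PTP)^{2s}$. The L\"owner--Heinz inequality gives $(PTP)^{2s}\preceq D^{2s}$. Douglas' lemma \cite{Dou} states that $UU^*\preceq VV^*$ if and only if $U=VW$ for a contraction $W$. Apply it with $U=PT^s$ and $V=D^s$.
\end{proof}

\begin{lem}\label{le:halving}
Let $z\in\R^M$. Suppose that a probe of coordinate $i$ returns a variable which, given the past, has mean $z_i$ and variance at most $v$. For integers $s,\ell\ge1$ there is a procedure, depending only on $(M,s,\ell)$, that makes at most $CM\ell$ probes and returns $\hat z$ with
\[
\E\norm{\hat z-z}^2\le6\sum_{i\notin H}z_i^2+21\,\frac{sv}\ell
\]
for every set $H$ of at most $s$ coordinates. Here $C$ is an absolute constant.
\end{lem}

\begin{proof}
Start with $S_1=\{1,\dots,M\}$. In round $q=1,2,\dots$, as long as $|S_q|>4s$, probe each $i\in S_q$ exactly $q^2\ell$ times and form the average $\bar z_i$. Let $S_{q+1}$ consist of the $\lceil|S_q|/2\rceil$ coordinates with the largest $|\bar z_i|$. Once at most $4s$ coordinates remain, estimate each of them by the average of $\ell$ new probes. Estimate all others by zero.

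The sizes $|S_q|$ are deterministic and satisfy $|S_{q+1}|\le\frac35|S_q|$. This bounds the number of probes. It also shows that $\sum_qs/|S_q|\le5/8$, where the sum runs over the rounds.

Put $E=\sum_{i\notin H}z_i^2$. In round $q$, at least $|S_q|/4$ coordinates outside $H$ survive. So any $i\in H$ that is dropped in this round satisfies
\[
z_i^2\le2(\bar z_i-z_i)^2+2\bar z_i^2\le2(\bar z_i-z_i)^2+\frac8{|S_q|}\sum_{k\in S_q\setminus H}\bar z_k^2\,.
\]
The expected sum of $z_i^2$ over these $i$ is therefore at most $10sv/(q^2\ell)+8sE/|S_q|$. Summing over the rounds gives at most $17sv/\ell+5E$. The dropped coordinates outside $H$ add at most $E$, and the final estimates add at most $4sv/\ell$.
\end{proof}

\end{document}
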